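\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\X{\mathbb{X}}
\def\U{\mathbb{U}}
\def\cC{\mathcal{C}}
\def\cM{\mathcal{M}}
\def\cG{\mathcal{G}}
\def\cD{\mathcal{D}}
\def\cJ{\mathcal{J}}
\def\sR{\mathsf{R}}

\title{Common Noise and Uniqueness in Scalar Mean Field LQG Games for Stochastic Integral Systems with Nonlinear Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study scalar mean field games with linear Volterra dynamics and a Gaussian common noise. Each agent pays a quadratic cost, continuously and at finitely many dates, for missing a target that depends on the state average. The target is a linear function of slope at most one plus any bounded Lipschitz function. Without common noise there may be several equilibria. First, for positive kernels, we prove that the equilibrium is unique on every horizon and at every positive noise level if the control and noise kernels have \emph{no overshoot}, a sign condition on Fredholm resolvents. The state averages of open-loop approximate Nash equilibria then converge to it. Second, for locally Lipschitz convolution kernels and a control kernel without overshoot, the condition on the noise is also necessary for uniqueness in all such games. For the control kernel $t^{\alpha-1}$, $1/2<\alpha\le1$, and the noise kernel $t^{H-1/2}$, it reads $|H-\alpha|\le 1/2$. Third, for differential dynamics with a linear mean field drift, fractional Brownian motion restores uniqueness for all such drifts and costs if and only if $H\ge1/2$. For each $H<1/2$ we construct a game with a continuum of equilibria from every initial state.
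\end{abstract}

\section{Introduction}

Mean field game theory \cite{HMC,LL} replaces the interactions in a large population by a consistency condition, the Nash certainty equivalence (NCE) equation. The theory predicts the behavior of the population only when this equation has one solution. Uniqueness is usually derived from a smallness or monotonicity condition, and it often fails when agents wish to imitate each other.

A noise common to all agents can take the place of such conditions. Consider
\begin{equation}\label{1.1}
dx_i=u_i\,dt+dW_i+\sigma_0\,dW,
\end{equation}
with a quadratic cost for the distance between $x_i$ and a nonlinear function of $x^N=\frac1N\sum_jx_j$. Foguen Tchuendom \cite{FT} proved that games of this type have a unique equilibrium as soon as $\sigma_0>0$. His proof uses Delarue's theorem on nondegenerate forward-backward equations \cite{D1}, and so rests on the Markov property and parabolic regularity. The vanishing noise limit is studied in \cite{DFT,CD}, and an infinite dimensional forcing in \cite{D2}.

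Huang, Li and Wang \cite{HLW} introduced mean field LQG games whose states solve stochastic Volterra equations. They replaced the Riccati equation by Fredholm and stochastic Volterra--Fredholm equations, which they solved under smallness conditions. Abi Jaber, Neuman and Vo\ss\ \cite{AJNV} allowed singular kernels and common noise under positivity assumptions on the cost operators. Fontana, Martini and Pham \cite{FMP} treated multiplicative noise, on short horizons or under monotonicity. A rough common noise whose path is revealed at the initial time is considered in \cite{FGHT}. In these works the consistency equation is linear, and uniqueness does not come from the noise.

We ask which Volterra noises restore uniqueness. For ordinary differential equations, fractional Brownian motion regularizes more strongly as its Hurst index $H$ decreases \cite{CG}. Girsanov's theorem points the same way, since every square integrable drift is a Cameron--Martin shift exactly when $H\le1/2$. For games we find the opposite answer. We consider the scalar system
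\[
x_i(t)=\varphi(t)+\int_0^tc(t,r)u_i(r)dr+\int_0^t\sigma_1(t,r)dW_i(r)+\int_0^t\sigma(t,r)dW(r)
\]
under the hypotheses (H1), (H2) of Section 2. Thus $c\ge0$, $\sigma>0$, and the target is a bounded Lipschitz perturbation of a linear function of slope at most one. We say that a kernel has \emph{no overshoot} if an optimal linear-quadratic regulator, hit by a shock with that profile, never pushes the state through zero. Our results are as follows.

Firstly, if $c$ and $\sigma$ have no overshoot, the NCE equation has exactly one solution, whatever the horizon and the size of the nonlinearity (Theorem \ref{thm-unique}). For large $N$, the state average in every open-loop $\epsilon$-Nash equilibrium is within $C(N^{-1/2}+\sqrt\epsilon)$ of it in $L^1$ (Theorem \ref{thm-N}).

Secondly, for positive locally Lipschitz convolution kernels with $c$ free of overshoot, uniqueness holds for all data if and only if $\sigma$ has no overshoot (Theorem \ref{thm-iff}). For $c(t)=t^{\alpha-1}$, $1/2<\alpha\le1$, and $\sigma(t)=t^{H-1/2}$, this means $|H-\alpha|\le1/2$. For $c=1$ it means that $\sigma$ is nondecreasing and concave (Theorems \ref{thm-frac} and \ref{thm-conc}).

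Thirdly, replace $W$ in \eqref{1.1} by a fractional Brownian motion and allow a drift $f(t)x^N$ with $f$ bounded. Uniqueness then holds for all data if and only if $H\ge1/2$ (Theorem \ref{thm-fbm}). The case $H=1/2$ is essentially that of \cite{FT}, where the drift may also be nonlinear.

The proof of uniqueness has two steps. A triangular factorization in the sense of Gohberg and Krein \cite{GK} turns the NCE equation into an order preserving equation, although the target need not be monotone. We then dominate a perturbation of the future state by a positive shift of the noise, which gives a gradient bound without a parabolic equation. Backward continuation from such a bound follows \cite{D1}. Monotone iteration is standard for supermodular games \cite{To,DFFN}. The idea that shocks remove multiplicity in games with complementarities goes back to Frankel and Pauzner \cite{FP}.

Section 2 formulates the game. Section 3 treats the NCE equation and the $N$-player equilibria. Section 4 makes the criterion explicit in special cases, and Section 5 concludes.

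\section{Problem formulation}

Let $W,W_1,\dots,W_N$ be independent scalar Brownian motions. In the $N$-player game, $(\mathcal F_t)$ is their augmented filtration. In the limit problem it is any filtration satisfying the usual conditions for which $W$ is a Brownian motion, so equilibria may depend on extra public randomness. We write $\E_r=\E[\,\cdot\mid\mathcal F_r]$.

A \emph{kernel} is a real Borel function $k(s,r)$ on $(0,T]^2$ that vanishes for $r\ge s$. A \emph{weight} is a positive measure on $(0,T]$ which is the sum of a measure with bounded density and finitely many atoms. The mass of a weight $\nu$ is denoted by $|\nu|$.

The state and the cost of player $i$ are
\begin{align}
x_i(t)&=\varphi(t)+\int_0^tc(t,r)u_i(r)dr+Z_i(t)+Z(t),\label{2.1}\\
\cJ_i(u_i,u_{-i})&=\E\Big[\int_{(0,T]}\big(x_i(t)-\gamma(t,x^N(t))\big)^2\varrho(dt)+\int_0^Tu_i(t)^2dt\Big],\label{2.2}
\end{align}
where $Z_i(t)=\int_0^t\sigma_1(t,r)dW_i(r)$ and $Z(t)=\int_0^t\sigma(t,r)dW(r)$. We assume the following throughout.

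\medskip\noindent\textbf{(H1)} $0\le c(s,r)\le\bar c(s-r)$ for $r<s$, with a nonincreasing $\bar c\in L^2(0,T)$. Each $\sigma(\cdot,r)$ is integrable, and
\[
\sup_s\int_0^s\big(\sigma(s,r)^2+\sigma_1(s,r)^2\big)dr<\infty,\qquad \inf_{s-r\ge\eta}\sigma(s,r)>0\quad\text{for }0<\eta<T.
\]

\noindent\textbf{(H2)} $\varphi$ is bounded, $\varrho$ is a weight, and
\[
h(t,x):=x-\gamma(t,x)=q(t)x+h_0(t,x),
\]
where $q\ge0$ is bounded and $h_0$ is bounded and Lipschitz in $x$, uniformly in $t$. All these functions are Borel.

\medskip
We call $(\varphi,\varrho,\gamma)$ as in (H2) \emph{admissible data}. A constant in front of $u_i^2$ can be absorbed in $\varrho$. A term $\int_0^tb(t,r)x_i(r)dr$ in \eqref{2.1} can be removed by its resolvent as in \cite{HLW}, and the hypotheses then refer to the transformed kernels.

Let $\U=L^2_{\mathcal F}(0,T;\mathbb R)$ be the space of controls and let $\X=L^2(\mathbb P\otimes\varrho)$. Both norms are written $\|\cdot\|$, and $\|X\|_1=\E\int|X|d\varrho$. Define $\cC:\U\to\X$, its adjoint, and $\cM$ by
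\[
(\cC u)(s)=\int_0^sc(s,r)u(r)dr,\qquad(\cC^*\xi)(r)=\E_r\int c(v,r)\xi(v)\varrho(dv),\qquad\cM=\cC\cC^*.
\]
We abbreviate $h(t,X(t))$ to $h(X)$, and put $\omega(\delta)=\int_0^\delta\bar c(r)^2dr$ and $m=\omega(T)$.

\section{NCE equation and asymptotic equilibrium analysis}

\subsection{NCE equation and resolvent kernels}

Replace $x^N$ in \eqref{2.2} by an adapted $a\in\X$, and adjoin an independent $W_i$ to the probability space. The resulting cost $\overline J_i$ is strictly convex. Its minimizer $\widehat u_i$ and the optimal state $\widehat x_i$ satisfy
\begin{equation}\label{3.1}
\widehat u_i=-\cC^*(\widehat x_i-\gamma(a)),\qquad
\widehat x_i=(I+\cM)^{-1}\big(\varphi+Z+\cM\gamma(a)\big)+(I+\cM)^{-1}Z_i .
\end{equation}
The last term is a centered functional of $W_i$, and the preceding one does not involve $W_i$. We call $a$ a \emph{mean field equilibrium} if averaging $\widehat x_i$ over $W_i$ gives $a$. This is the NCE equation
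\begin{equation}\label{NCE}
a=\varphi+Z-\cM h(a),\qquad a\in\X .
\end{equation}
It is a nonlinear version of the stochastic Volterra--Fredholm equation of \cite{HLW}. If $Z$ is deleted, and $\varphi=0$, $\varrho=\delta_T$, $h=-A\tanh$, it has three deterministic solutions whenever $A\int c(T,r)^2dr>1$.

For $r\in[0,T)$ put
\[
M_r(s,v)=\int_r^Tc(s,w)c(v,w)dw .
\]
Given a weight $\nu$ and a finite $\nu$-integrable function $k$, consider the Fredholm equation
\begin{equation}\label{Fred}
y(s)+\int M_r(s,v)y(v)\nu(dv)=k(s),\qquad 0<s\le T .
\end{equation}
Let $c_s=c(s,\cdot)\in L^2(r,T)$ and $\mathsf A=\int c_v\otimes c_v\,\nu(dv)\ge0$. Solving for $\int c_vy(v)\nu(dv)$ shows that \eqref{Fred} has the unique solution
\begin{equation}\label{res}
\sR^\nu_rk=k-\int G_r^\nu(\cdot,v)k(v)\nu(dv),\qquad G_r^\nu(s,v)=\langle c_s,(I+\mathsf A)^{-1}c_v\rangle .
\end{equation}
Here $|G^\nu_r|\le m$, $G_r^\nu(v,v)\ge0$ and $G_r^\nu(\cdot,v)=\sR_r^\nu M_r(\cdot,v)$. Subtracting the equations for two weights gives
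\begin{equation}\label{resid}
\sR_r^{\nu'}k-\sR_r^{\nu}k=-\int G_r^\nu(\cdot,v)\,(\sR_r^{\nu'}k)(v)\,(\nu'-\nu)(dv).
\end{equation}
In particular, with $y=\sR_r^\nu k$ and $n\ge0$,
\begin{equation}\label{rank}
\sR_r^{\nu+n\delta_v}k=y-\frac{n\,G_r^\nu(\cdot,v)\,y(v)}{1+nG_r^\nu(v,v)} .
\end{equation}

\begin{definition}
For $k=c$ or $k=\sigma$, let $k^\nu(\cdot,r)=\sR^\nu_r[k(\cdot,r)]$. The kernel $k$ has \emph{no overshoot} if $k^\nu(s,r)\ge0$ for all $0<r<s\le T$ and all weights $\nu$.
\end{definition}

\begin{remark}
The function $k^\nu(\cdot,r)$ is the optimal trajectory for minimizing $\int_r^Tu^2dw+\int y^2d\nu$ subject to $y=k(\cdot,r)+\int_r^\cdot c(\cdot,w)u(w)dw$. This explains the name. The property does not involve the data of the game, and it is unchanged when $\sigma$ is multiplied by a positive constant.
\end{remark}

The next bound is of the kind known for perturbed Green functions \cite{GH}.

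\begin{lemma}\label{lem-two}
If $k$ has no overshoot, then $e^{-m|\nu|}k\le k^\nu\le k$ for every weight $\nu$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{Fred}, since $M_r\ge0$ and $k^\nu\ge0$. Let $y_\lambda=k^{\lambda\nu}(\cdot,r)$. The left side of \eqref{rank} is nonnegative for every $n$, so
\begin{equation}\label{twopoint}
G_r^{\lambda\nu}(s,v)y_\lambda(v)\le G_r^{\lambda\nu}(v,v)y_\lambda(s)\le m\,y_\lambda(s).
\end{equation}
By \eqref{resid}, $\partial_\lambda y_\lambda(s)=-\int G_r^{\lambda\nu}(s,v)y_\lambda(v)\nu(dv)\ge-m|\nu|y_\lambda(s)$. Integrate over $\lambda\in[0,1]$.
\end{proof}

By \eqref{res} and Minkowski's inequality, $\sup_s\int k^\nu(s,r)^2dr<\infty$ for $k=c,\sigma$, with or without overshoot. We define $\cC^\nu$ and $Z^\nu$ like $\cC$ and $Z$, using the kernels $c^\nu$ and $\sigma^\nu$.

\begin{lemma}\label{lem-fact}
Let $p\ge0$ be a bounded Borel function, $\nu=p\varrho$ and $\cG=\cC^\nu(\cC^\nu)^*$. Then $I+\cM p$ is invertible on $\X$, and
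\[
(I+\cM p)^{-1}=I-\cG p,\qquad(I+\cM p)^{-1}\cM=\cG,\qquad(I+\cM p)^{-1}Z=Z^\nu .
\]
\end{lemma}

\begin{proof}
We first work on $L^2(0,T)$. The function $K(w,r)=\int c(v,w)c^\nu(v,r)\nu(dv)$ is square integrable. Let $U$ be the Volterra operator with kernel $-K1_{\{w>r\}}$. Equation \eqref{Fred} for $c^\nu$ says that
\[
c^\nu(s,r)=c(s,r)+\int c(s,w)U(w,r)dw .
\]
Hence $\mathsf A(I+U)$ has kernel $K$, and $(I+\mathsf A)(I+U)-I$ has kernel $K1_{\{w\le r\}}$. It follows that $(I+U^*)(I+\mathsf A)(I+U)-I$ has a square integrable kernel supported in $\{w\le r\}$. This operator is symmetric, so it is zero.

Acting pathwise, $I+U$ defines an invertible operator $\mathcal V$ on $\U$. We have shown that $\cC^\nu=\cC\mathcal V$ and, on taking expectations of the quadratic forms, that $\mathcal V^*(I+\cC^*p\cC)\mathcal V=I$. Therefore $\cG=\cC(I+\cC^*p\cC)^{-1}\cC^*$, and
\[
(I+\cM p)\cG=\cM=\cG(I+p\cM).
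\]
This gives the first two identities. Finally, $\E_wZ^\nu(v)=\int_0^w\sigma^\nu(v,r)dW(r)$. By the stochastic Fubini theorem and \eqref{Fred},
\[
(\cM pZ^\nu)(s)=\int_0^s\!\!\int M_r(s,v)\sigma^\nu(v,r)\nu(dv)\,dW(r)=Z(s)-Z^\nu(s).\qedhere
\]
\end{proof}

\subsection{Uniqueness}

In this subsection $c$ and $\sigma$ have no overshoot. Put
\[
\lambda=1+\sup q+\operatorname{Lip}(h_0),\qquad L=2\lambda,\qquad\kappa=c^{\lambda\varrho},\qquad\varsigma=\sigma^{\lambda\varrho},
\]
and $F(t,x)=\lambda x-h(t,x)=p(t)x-h_0(t,x)$, where $p=\lambda-q\in[0,\lambda]$. The function $F$ is nondecreasing and $L$-Lipschitz in $x$. By Lemma \ref{lem-two},
\begin{equation}\label{pos}
0\le\kappa\le c,\qquad\varsigma\ge0,\qquad\varsigma_\eta:=\inf_{s-r\ge\eta}\varsigma(s,r)>0 .
\end{equation}
For $t\in[0,T]$ and $\theta\in\X$ consider
\begin{equation}\label{Et}
X=\theta+Y_t+\cG_tF(X),
\end{equation}
where
\[
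Y_t=\int_t^T\varsigma(\cdot,r)dW(r),\qquad
\cG_t\xi=\int_t^T\kappa(\cdot,r)\,\E_r\!\int\kappa(v,r)\xi(v)\varrho(dv)\,dr .
\]
We call \eqref{Et} problem $(t,\theta)$. By Lemma \ref{lem-fact} with the constant multiplier $\lambda$, the perturbed NCE equation
\begin{equation}\label{NCEe}
X=\varphi+e+Z-\cM h(X),\qquad e\in\X,
\end{equation}
is equivalent to problem $(0,(I-\lambda\cG_0)(\varphi+e))$.

The operator $\cG_t$ preserves the pointwise order. Also $0\le\cG_t\le\cG_0$ as quadratic forms, so
\begin{equation}\label{norm}
\|\cG_tp\|\le\lambda\|\cG_0\|=\|\lambda\cM(I+\lambda\cM)^{-1}\|<1 .
\end{equation}

For a functional $\xi$ of $W$ and a bounded deterministic $g$, let $\xi^g$ be its value at the path $W+\int_0^\cdot g\,dr$. We call $\xi$ \emph{increasing} if $\xi^g\ge\xi$ a.s.\ for every such $g\ge0$.

\begin{lemma}\label{lem-min}
Problem $(t,\theta)$ has a minimal solution $X^{t,\theta}$. It is nondecreasing in $\theta$ and lies below every supersolution. For deterministic $\theta\in L^2(\varrho)$, put $\Psi(t,\theta)=\E\int X^{t,\theta}d\varrho$. Then:
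\begin{enumerate}
\item[(a)] $\Psi$ does not depend on the filtration, and $\E_t\int X^{t,\Theta}d\varrho=\Psi(t,\Theta)$ for $\mathcal F_t$-measurable $\Theta\in\X$;
\item[(b)] there is $V\ge1$ such that $\operatorname{Var}\int X^{t,\theta}d\varrho\le V^2$ for all $t$ and all deterministic $\theta$;
\item[(c)] for deterministic $\theta$, both $X^{t,\theta}$ and $\E_r\int\kappa(v,r)F(X^{t,\theta})(v)\varrho(dv)$ are increasing.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{norm}, $(I-\cG_tp)^{-1}=\sum_n(\cG_tp)^n$ preserves order and is bounded uniformly in $t$. Put
\[
X^\pm=(I-\cG_tp)^{-1}\big(\theta+Y_t\pm\|h_0\|_\infty\cG_t1\big).
\]
Then $X^-$ is a subsolution of \eqref{Et}, $X^+$ is a supersolution, and every supersolution dominates $X^-$. The Picard iterates starting from $X^-$ increase and stay below every supersolution. They converge in $\X$ to the minimal solution, and they are nondecreasing in $\theta$.

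For deterministic $\theta$, each iterate is a functional of the increments of $W$ after $t$. Each iterate is Lipschitz in $\theta\in\X$ and commutes with localization on events of $\mathcal F_t$. So the identity in (a) holds for each iterate, first for simple $\Theta$ and then for all $\Theta$. Monotone convergence proves (a).

We have $X^-\le X^{t,\theta}\le X^+$, and $X^\pm-(I-\cG_tp)^{-1}\theta$ is bounded in $\X$ uniformly in $t$ and $\theta$. This proves (b).

For (c), $Y_t$ is increasing because $\varsigma\ge0$. Conditional expectation preserves this property, since $(\E_r\xi)^g=\E_r[\xi^{g1_{[0,r]}}]$. So do nondecreasing maps, integration against nonnegative kernels, and limits in probability. Thus $X^-$, the iterates and their limit are increasing.
\end{proof}

The quantity to be estimated is
\[
\Lambda(t)=\sup_{\theta\in L^2(\varrho),\ \epsilon>0}\frac{\Psi(t,\theta+\epsilon)-\Psi(t,\theta)}{\epsilon}\in[0,\infty].
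\]
Splitting $\epsilon$ into equal parts shows that the supremum may be restricted to arbitrarily small $\epsilon$.

\begin{lemma}\label{lem-lip}
Suppose $\Lambda(t)<\infty$. For deterministic $\theta$ and $d\ge0$ in $L^2(\varrho)$,
\begin{equation}\label{lip1}
0\le\Psi(t,\theta+d)-\Psi(t,\theta)\le\|d\|_1+L\Lambda(t)\sup_s(\cG_td)(s)\le(1+Lm\Lambda(t))\|d\|_1 .
\end{equation}
For $\mathcal F_t$-measurable $\Theta,\Theta'\in\X$,
\begin{equation}\label{lip2}
\|X^{t,\Theta}-X^{t,\Theta'}\|_1\le(1+Lm\Lambda(t))\|\Theta-\Theta'\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\epsilon=L\sup\cG_td$. Since $\int\kappa(s,r)\kappa(v,r)dr\le m$, we have $\epsilon\le Lm\|d\|_1$. With $X=X^{t,\theta+\epsilon}$,
\[
\theta+d+Y_t+\cG_tF(X+d)\le\theta+d+Y_t+\cG_tF(X)+L\cG_td\le X+d .
\]
So $X+d$ is a supersolution of problem $(t,\theta+d)$, which gives \eqref{lip1}. For \eqref{lip2}, bound the difference by $X^{t,\Theta\vee\Theta'}-X^{t,\Theta\wedge\Theta'}$ and use Lemma \ref{lem-min}(a).
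\end{proof}

Say that \emph{stability holds at $t$ with constant $K$} if, for every filtration, every $\mathcal F_t$-measurable $\Theta\in\X$ and every $e\in\X$, each solution $X$ of problem $(t,\Theta+e)$ satisfies
\[
\|X-X^{t,\Theta}\|_1\le K\|e\|_1 .
\]
This implies uniqueness for problem $(t,\Theta)$, and $\Lambda(t)\le K|\varrho|$. Stability holds at $T$ with constant $1$.

If $X$ solves problem $(t,\Theta+e)$ and $t\le t'$, then it also solves problem $(t',\Theta_X+e)$, where
\begin{equation}\label{flow}
\Theta_X=\Theta+\int_t^{t'}\varsigma(\cdot,r)dW(r)+(\cG_t-\cG_{t'})F(X)
\end{equation}
is $\mathcal F_{t'}$-measurable. By Fubini's theorem,
\begin{equation}\label{Delta}
\|(\cG_t-\cG_{t'})\xi\|_1\le\Delta(t,t')\|\xi\|_1,\qquad
\Delta(t,t')=\sup_v\int_t^{t'}\kappa(v,r)\int\kappa(s,r)\varrho(ds)\,dr .
\end{equation}
Since $\bar c$ is nonincreasing, $\int_t^{t'}\kappa(s,r)^2dr\le\omega(t'-t)$. Hence $\Delta(t,t')\le|\varrho|\,\omega(t'-t)$.

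\begin{lemma}\label{lem-step}
If stability holds at $t'$ with constant $K$, then it holds with constant $2K$ at every $t\in[0,t']$ such that $(1+Lm\Lambda(t'))L|\varrho|\,\omega(t'-t)\le\frac12$.
\end{lemma}

\begin{proof}
Let $X$ solve problem $(t,\Theta+e)$, and let $X'=X^{t,\Theta}$. By uniqueness at $t'$, $X'=X^{t',\Theta_{X'}}$. Stability at $t'$, \eqref{lip2} and \eqref{Delta} give
\[
\|X-X'\|_1\le K\|e\|_1+(1+Lm\Lambda(t'))\|\Theta_X-\Theta_{X'}\|_1\le K\|e\|_1+\tfrac12\|X-X'\|_1.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-unique}
Assume (H1), (H2), and that $c$ and $\sigma$ have no overshoot. Then the NCE equation \eqref{NCE} has exactly one solution $\widehat a$, and $\widehat a$ is adapted to the filtration of $W$. There is a constant $C$, independent of the filtration, such that every solution $X$ of \eqref{NCEe} satisfies $\|X-\widehat a\|_1\le C\|e\|_1$.
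\end{theorem}

\begin{proof}
Lemma \ref{lem-min} gives a solution that is a functional of $W$, and it is adapted by \eqref{NCE}. Since $I-\lambda\cG_0$ is bounded for $\|\cdot\|_1$, it remains to prove stability at $0$.

Let $t^*$ be the infimum of those $\tau\ge0$ for which stability holds on $[\tau,T]$ with a common constant. By Lemma \ref{lem-step}, $t^*<T$. If $\liminf_{t\downarrow t^*}\Lambda(t)<\infty$, the same lemma shows that $t^*=0$ and that stability holds at $0$. We therefore assume that $\Lambda(t)\to\infty$ as $t\downarrow t^*$ and derive a contradiction.

\emph{Step 1: choice of parameters.} For $\tau>t^*$ let $\bar\Lambda=\sup_{[\tau,T]}\Lambda<\infty$, and choose $t\in[\tau,T]$ with $\Lambda(t)\ge\bar\Lambda/2$. As $\tau\downarrow t^*$, we have $\bar\Lambda\to\infty$ and $t\to t^*$. Fix $\eta\in(0,T)$ with $L|\varrho|\sqrt{m\omega(\eta)}\le1/8$, and put
\[
\sqrt\delta=\frac{16V}{\varsigma_\eta\bar\Lambda},\qquad t'=t+\delta .
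\]
For $\tau$ near $t^*$ we have $t'<T$. Since $\varrho$ has finitely many atoms, some interval $(t^*,t^*+2\eta_0]$ contains none. So $\int\kappa(s,r)\varrho(ds)$ is bounded for $r\in(t^*,t^*+\eta_0]$. By the Cauchy--Schwarz inequality, $\Delta(t,t')=O(\sqrt{\delta\omega(\delta)})$, and therefore
\begin{equation}\label{small}
\bar\Lambda\,\Delta(t,t')\to0\quad\text{as }\tau\downarrow t^* .
\end{equation}

\emph{Step 2: a shift of the noise.} Fix a deterministic $\theta$ and $0<\epsilon\le\varsigma_\eta\sqrt\delta$. Let $X=X^{t,\theta}$ and $X'=X^{t,\theta+\epsilon}$. Let $\Theta$ and $\Theta'$ be their inputs \eqref{flow} at time $t'$. By uniqueness at $t'$ and Lemma \ref{lem-min}(a),
\[
\E_{t'}\!\int X\,d\varrho=\Psi(t',\Theta),\qquad\E_{t'}\!\int X'd\varrho=\Psi(t',\Theta').
\]
Put $g=\epsilon(\varsigma_\eta\delta)^{-1}1_{[t,t']}$, so that $\int g^2dr\le1$. Lemma \ref{lem-min}(c) and \eqref{pos} give
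\begin{equation}\label{shift}
\Theta^g\ge\Theta+\int_t^{t'}\varsigma(\cdot,r)g(r)dr\ge\Theta+\epsilon1_{[t'+\eta,T]} .
\end{equation}
Let $\mathcal E=\exp(\int g\,dW-\frac12\int g^2dr)$. By the Cameron--Martin formula and Lemma \ref{lem-min}(b),
\begin{equation}\label{CM}
\E\Psi(t',\Theta^g)-\E\Psi(t',\Theta)=\E\Big[(\mathcal E-1)\int X\,d\varrho\Big]
\le V\big(e^{\int g^2dr}-1\big)^{1/2}\le\frac{2V\epsilon}{\varsigma_\eta\sqrt\delta}=\frac{\bar\Lambda\epsilon}8 .
\end{equation}

\emph{Step 3: comparison.} We have $\Theta'=\Theta+\epsilon+D$, where $D=(\cG_t-\cG_{t'})(F(X')-F(X))\ge0$. Since $\|X'-X\|_1\le\bar\Lambda\epsilon$, \eqref{Delta} gives $\|D\|_1\le L\Delta(t,t')\bar\Lambda\epsilon$. By \eqref{shift},
\[
\Theta'\le\Theta^g+\epsilon1_{(0,t'+\eta)}+D .
\]
The Cauchy--Schwarz inequality gives $\cG_{t'}1_{(0,t'+\eta)}\le|\varrho|\sqrt{m\omega(\eta)}\le1/(8L)$. Apply \eqref{lip1} at $t'$ to each of the last two terms above, take expectations, and use \eqref{CM}. We obtain
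\[
\frac{\Psi(t,\theta+\epsilon)-\Psi(t,\theta)}\epsilon\le\frac{\bar\Lambda}8+\Big(|\varrho|+\frac{\bar\Lambda}8\Big)+(1+Lm\bar\Lambda)L\Delta(t,t')\bar\Lambda .
\]
Taking the supremum over $\theta$ and $\epsilon$ and using \eqref{small} yields $\bar\Lambda/2\le\bar\Lambda/4+o(\bar\Lambda)$. This is impossible as $\bar\Lambda\to\infty$.
\end{proof}

\subsection{Necessity of the condition}

If $\sigma$ overshoots, a suitable linear cost cancels the effect of the initial shock on the state at some later date. The next lemma shows that this is enough for multiplicity.

\begin{lemma}\label{lem-peano}
Let $\beta\in L^1(0,\tau)$ be nonnegative and bounded away from zero on $(0,\tau/2)$. Let $\psi\in L^2(0,\tau)$ satisfy $\psi(r)=O(r)$ as $r\downarrow0$. For all large $A$, the equation
\begin{equation}\label{scalar}
\xi=\int_0^\tau\psi\,dW+\int_0^\tau\beta(r)\,\E_r[A\tanh\xi]\,dr
\end{equation}
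has two solutions that are functionals of $W$ and have different laws.
\end{lemma}

\begin{proof}
Let $\zeta_r=\int_0^r\psi\,dW$ and $\Phi(y)=\int_0^y\operatorname{artanh}(z/A)dz$, so that $0\le\Phi\le A\log2$ on $[-A,A]$. For $[-A,A]$-valued functionals $S$ of $W|_{[0,\tau]}$, define
\[
\cD(S)=\E[S\zeta_\tau]+\tfrac12Q(S,S)-\E\Phi(S),\qquad Q(S,S')=\int_0^\tau\beta(r)\,\E[\E_rS\;\E_rS']\,dr .
\]

\emph{Existence of a maximizer.} A direct computation gives
\[
\cD(S\vee S')+\cD(S\wedge S')-\cD(S)-\cD(S')=Q\big((S-S')^+,(S'-S)^+\big)\ge0 .
\]
If $\cD(S_n)\ge\sup\cD-2^{-n}$, it follows that $\cD(S_n\vee\dots\vee S_k)\ge\sup\cD-2^{1-n}$. By bounded convergence, $S=\limsup S_n$ is a maximizer.

Put $\xi=\zeta_\tau+\int_0^\tau\beta\,\E_rS\,dr$. Convexity of the quadratic term gives, for every $S'$,
\[
0\ge\cD(S')-\cD(S)\ge\E[S'\xi-\Phi(S')]-\E[S\xi-\Phi(S)].
\]
The function $y\mapsto y\xi-\Phi(y)$ has the unique maximizer $A\tanh\xi$. Hence $S=A\tanh\xi$, and $\xi$ solves \eqref{scalar}.

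\emph{A variance bound independent of $A$.} Let $\Sigma(r)$ be the standard deviation of $\E_rS$. It is nondecreasing, and $\Sigma(0+)=0$ by Blumenthal's law. Fix $\delta\in(0,\tau]$. Let $S_w$ be obtained from $S$ by freezing $W|_{[0,\delta]}$ at a path $w$ and keeping the later increments. Then $\E_rS_w=(\E_{r\vee\delta}S)_w$ and $\E[S_w\zeta_\delta]=0$. Averaging $\cD(S_w)\le\cD(S)$ over $w$ under Wiener measure gives
\[
\frac12\int_0^\delta\beta(r)\big(\Sigma(\delta)^2-\Sigma(r)^2\big)dr\le\E[S\zeta_\delta]\le C\delta^{3/2}\Sigma(\delta).
\]
For $r<\delta/2$ the bracket is at least $\Sigma(\delta)(\Sigma(\delta)-\Sigma(\delta/2))$. Thus $\Sigma(\delta)-\Sigma(\delta/2)\le C\sqrt\delta$, where $C$ depends only on $\beta$ and $\psi$. Summing over $\delta=2^{-j}\tau$ bounds $\operatorname{Var}S$ independently of $A$.

\emph{Conclusion.} If $\E S=0$, then $\cD(S)$ is bounded above independently of $A$. But the constant $A$ has $\cD(A)=\frac12A^2\int\beta\,dr-A\log2$. So $\E S\ne0$ for large $A$. The functional $-\xi(-W)$ also solves \eqref{scalar}, and it reverses the sign of $\E\tanh\xi$.
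\end{proof}

\begin{theorem}\label{thm-iff}
Assume (H1). Let $c(s,r)=c(s-r)$ and $\sigma(s,r)=\sigma(s-r)$, with $c$ and $\sigma$ positive and locally Lipschitz on $(0,T]$. Suppose that $c$ has no overshoot. Then the NCE equation has a unique solution for all admissible data if and only if $\sigma$ has no overshoot.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm-unique}. Suppose that $\sigma$ overshoots. Since $M_r(s,v)=M_0(s-r,v-r)$, a translation gives a weight $\nu$ and a date $\tau$ with $(\sR_0^\nu\sigma)(\tau)<0$. By \eqref{resid}, this remains true if we delete the part of $\nu$ on $(0,\eta)$, for a small $\eta<\tau$. As $\sigma(\tau)>0$, we may multiply $\nu$ by a number in $(0,1)$ and obtain
\[
(\sR_0^\nu\sigma)(\tau)=0 .
\]
By \eqref{rank}, this equality survives the removal of any atom at $\tau$. So we may assume that $\nu\{\tau\}=0$.

Let $y_r=\sR_r^\nu[\sigma(\cdot-r)]$. Then
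\[
y_r-y_0=\sR^\nu_r\Big[\sigma(\cdot-r)-\sigma+\int(M_0-M_r)(\cdot,v)y_0(v)\nu(dv)\Big].
\]
For $r\le\eta/2$ the bracket is $O(r)$, uniformly on $[\eta,T]$. By \eqref{res}, $\psi(r):=\sigma^\nu(\tau,r)=O(r)$. By Lemma \ref{lem-two}, $\beta(r):=c^\nu(\tau,r)^2$ is bounded away from zero on $(0,\tau/2)$.

Take $\varphi=0$, $\varrho=\nu+\delta_\tau$, $h(t,x)=x$ for $t\ne\tau$, and $h(\tau,x)=-A\tanh x$. These data are admissible. Lemma \ref{lem-fact} with $p=1_{\{t\ne\tau\}}$ turns \eqref{NCE} into
\[
a=Z^\nu+\int_0^\tau c^\nu(\cdot,r)\,c^\nu(\tau,r)\,\E_r[A\tanh a(\tau)]\,dr .
\]
At the date $\tau$ this is \eqref{scalar} for $\xi=a(\tau)$, and each solution of \eqref{scalar} determines a solution $a$. Lemma \ref{lem-peano} completes the proof.
\end{proof}

\subsection{Asymptotic equilibrium analysis}

\begin{definition}
A profile $(u_1,\dots,u_N)\in\U^N$ is an (open-loop) \emph{$\epsilon$-Nash equilibrium} if $\cJ_i(u_i,u_{-i})\le\cJ_i(v,u_{-i})+\epsilon$ for all $i$ and all $v\in\U$.
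\end{definition}

\begin{theorem}\label{thm-N}
Under the hypotheses of Theorem \ref{thm-unique}, there are constants $C$ and $N_0$ with the following properties.
\begin{enumerate}
\item[(i)] The controls \eqref{3.1} with $a=\widehat a$ form a $CN^{-1/2}$-Nash equilibrium. Player $i$ uses only $W$ and $W_i$.
\item[(ii)] For $N\ge N_0$, every $\epsilon$-Nash equilibrium satisfies $\|x^N-\widehat a\|_1\le C(N^{-1/2}+\sqrt\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{3.1} and \eqref{NCE}, $\widehat x_i=\widehat a+(I+\cM)^{-1}Z_i$. Hence $\|\widehat x^N-\widehat a\|\le CN^{-1/2}$ and $\cJ_i(\widehat u)\le C$. A profitable deviation $v$ has $\|v\|\le C$, and it moves the average by at most $C/N$ in $\X$. So $\cJ_i(\cdot,\widehat u_{-i})$ is within $CN^{-1/2}$ of $\overline J_i$ at both $v$ and $\widehat u_i$. Since $\widehat u_i$ minimizes $\overline J_i$, (i) follows.

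(ii) Fix the equilibrium and its average $x^N$. Let $v_i$ minimize
\[
I_i(v)=\|\varphi+\cC v+Z_i+Z-\gamma(x^N)\|^2+\|v\|^2,
\]
in which $x^N$ is frozen. Put $d_i=\|u_i-v_i\|$. The deviation $v_i$ moves the average by at most $Cd_i/N$, so
\[
I_i(v_i)+d_i^2\le I_i(u_i)=\cJ_i(u_i,u_{-i})\le\big(I_i(v_i)^{1/2}+Cd_i/N\big)^2+\epsilon .
\]
Moreover $I_i(v_i)\le I_i(0)\le C(1+\|x^N\|^2)$. For large $N$ we get $d_i\le C\sqrt\epsilon+C(1+\|x^N\|)/N$.

Average the optimality conditions $v_i=-\cC^*\big(x_i+\cC(v_i-u_i)-\gamma(x^N)\big)$ over $i$. This shows that $x^N$ solves \eqref{NCEe} with
\[
e=\frac1N\sum_i\big[Z_i+(I+\cM)\cC(u_i-v_i)\big],\qquad\|e\|\le C\Big(N^{-1/2}+\sqrt\epsilon+\frac{\|x^N\|}N\Big).
\]
Since $I+\cM q$ is invertible and $h_0$ is bounded, \eqref{NCEe} also gives $\|x^N\|\le C(1+\|e\|)$. For large $N$ it follows that $\|e\|\le C(N^{-1/2}+\sqrt\epsilon)$. Now apply Theorem \ref{thm-unique}.
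\end{proof}

\section{Some special cases}

\subsection{Fractional integral systems}

Let $c(t)=t^{\alpha-1}$ with $1/2<\alpha\le1$. Then
\[
M_0(s,v)=\int_0^{s\wedge v}(s-w)^{\alpha-1}(v-w)^{\alpha-1}dw,\qquad s,v>0 .
\]
We use the following classical fact \cite[Theorem VI.20 and Chapter V]{Be}. Up to a positive constant, $M_0$ is the Green function of the symmetric $2\alpha$-stable process $\mathsf Y$ killed on leaving $(0,\infty)$. That is, $M_0(s,v)$ is the expected local time of $\mathsf Y$ at $v$ when it starts from $s$. For $\alpha=1$ the process is Brownian motion. Write $M_0\mu=\int M_0(\cdot,v)\mu(dv)$. The next lemma is an instance of the domination principle of potential theory.

\begin{lemma}\label{lem-dom}
Let $\mu$ be a positive measure on $(0,\infty)$ such that $k=M_0\mu$ is finite and integrable on $(0,T]$. Then $\sR_0^\nu k\ge0$ for every weight $\nu$. The same holds for limits of such functions, taken both pointwise and in $L^1(0,T)$.
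\end{lemma}

\begin{proof}
For $y=\sR_0^\nu k$ we have $y=M_0\mu_2-M_0\mu_1$, where $\mu_1=y^+\nu$ and $\mu_2=\mu+y^-\nu$. Let $K$ be a compact subset of $\{y>0\}$. Let $\tau_K$ be the entrance time of $\mathsf Y$ in $K$, and set all functions equal to zero after killing. By the strong Markov property, $\E^s M_0(\mathsf Y_{\tau_K},v)\le M_0(s,v)$, with equality for $v\in K$. Since $M_0\mu_1\le M_0\mu_2$ on $K$,
\[
M_0(1_K\mu_1)(s)=\E^sM_0(1_K\mu_1)(\mathsf Y_{\tau_K})\le\E^sM_0\mu_2(\mathsf Y_{\tau_K})\le M_0\mu_2(s).
\]
Inner regularity of $\mu_1$ gives $y\ge0$. The last assertion follows from \eqref{res}.
\end{proof}

\begin{theorem}\label{thm-frac}
Let $c(t)=t^{\alpha-1}$ and $\sigma(t)=\sigma_0t^{H-1/2}$, where $1/2<\alpha\le1$, $H>0$ and $\sigma_0>0$. The NCE equation has a unique solution for all admissible data if and only if
\[
\alpha-\tfrac12\le H\le\alpha+\tfrac12 .
\]
\end{theorem}

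\begin{proof}
For $\alpha-1<b<\alpha$, two Beta integrals show that $\int_0^\infty M_0(s,v)v^{b-2\alpha}dv$ is a finite positive multiple of $s^b$. By Lemma \ref{lem-dom} and translation, the kernel $t^b$ has no overshoot for $\alpha-1\le b\le\alpha$. This range includes $c$.

Conversely, if $t^b$ has no overshoot, then \eqref{twopoint} with $\lambda=0$ gives
\[
M_0(s,v)\,v^b\le M_0(v,v)\,s^b,\qquad s,v\in(0,T).
\]
As $v\downarrow0$ with $s$ fixed, $M_0(s,v)\asymp v^\alpha$ and $M_0(v,v)\asymp v^{2\alpha-1}$, so $b\ge\alpha-1$. As $s\downarrow0$ with $v$ fixed, we get $s^\alpha=O(s^b)$, so $b\le\alpha$. Apply Theorem \ref{thm-iff} with $b=H-\frac12$.
\end{proof}

\subsection{Differential systems with moving average noise}

\begin{theorem}\label{thm-conc}
Let $c=1$, and let $\sigma(s,r)=\sigma(s-r)$ with $\sigma\in L^2(0,T)$ positive and locally Lipschitz on $(0,T]$. The NCE equation has a unique solution for all admissible data if and only if $\sigma$ is nondecreasing and concave.
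\end{theorem}

\begin{proof}
Here $M_0(s,v)=s\wedge v$. A positive nondecreasing concave function $k$ has the form $k(0+)+M_0\mu$ with $\mu\ge0$. The constant $1$ is the limit of $M_0(\cdot,v)/v$ as $v\downarrow0$. By Lemma \ref{lem-dom}, $\sR_0^\nu k\ge0$ for every weight $\nu$.

Conversely, suppose that $\sigma$ has no overshoot. Inequality \eqref{twopoint} with $\lambda=0$ and $v<s$ shows that $\sigma$ is nondecreasing. For $0<v_1<v_2<T$, let $\nu=n(\delta_{v_1}+\delta_{v_2})$ and $y=\sR_0^\nu\sigma\ge0$. By \eqref{Fred}, $\sigma-y$ is affine on $[v_1,v_2]$, and $nv_jy(v_j)\le\sigma(v_j)$. Letting $n\to\infty$ shows that $\sigma$ lies above its chord on $[v_1,v_2]$. Now apply Theorem \ref{thm-iff}.
\end{proof}

Thus an Ornstein--Uhlenbeck process added to the state, $\sigma(t)=e^{-t}$, fails to restore uniqueness in some games, although its law is equivalent to Wiener measure. The same process added to the drift, $\sigma(t)=1-e^{-t}$, restores uniqueness for all admissible data, although $Z$ is then differentiable.

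\subsection{SDEs with fractional Brownian common noise}

Let $B^H(t)=\int_0^tK_H(t,r)dW(r)$ be a standard fractional Brownian motion, $0<H<1$, in its canonical representation. Consider
\[
dx_i=\big(f(t)x^N+u_i\big)dt+dW_i+\sigma_0\,dB^H,\qquad x_i(0)=x_0,
\]
with $f$ bounded and Borel, $\sigma_0>0$, and the cost \eqref{2.2}. As in Section 3.1, the NCE equation is
\begin{equation}\label{NCEf}
a(t)=x_0+\int_0^t(fa+u)dr+\sigma_0B^H(t),\qquad u(r)=-\E_r\int_{(r,T]}h(v,a(v))\varrho(dv),
\end{equation}
with $u\in\U$. We use two formulas from \cite[Section 5.1.3]{Nu}. For a Lipschitz function $\pi$, and with positive constants $c_H$,
\begin{align}
\int_0^s\pi\,dB^H&=c_H\int_0^s\!\int_r^s\pi(v)\Big(\frac vr\Big)^{H-\frac12}(v-r)^{H-\frac32}dv\,dW(r),&&H>\tfrac12,\label{smooth}\\
\int_0^T\pi\,dB^H&=c_H\int_0^Tr^{\frac12-H}D_{T-}^{\frac12-H}\big[v^{H-\frac12}\pi(v)\big](r)\,dW(r),&&H<\tfrac12.\label{rough}
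\end{align}
Here $D_{T-}$ is the right-sided Riemann--Liouville derivative.

\begin{theorem}\label{thm-fbm}
Fix $T>0$ and $\sigma_0>0$.
\begin{enumerate}
\item[(i)] If $1/2\le H<1$, then \eqref{NCEf} has exactly one solution for all $x_0$, all bounded $f$, and all $\varrho,\gamma$ satisfying (H2).
\item[(ii)] If $0<H<1/2$, there are a bounded $f$ and a constant $A$ such that, with $\varrho=\delta_T$ and $\gamma(T,x)=x+A\tanh x$, equation \eqref{NCEf} has a continuum of $W$-adapted solutions for every $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\pi(t)=\exp\int_t^Tf\,dr$. The first equation in \eqref{NCEf} is equivalent to
\begin{equation}\label{pi}
\pi(s)a(s)=\pi(0)x_0+\int_0^s\pi u\,dr+\sigma_0\int_0^s\pi\,dB^H .
\end{equation}

(i) By \eqref{pi}, equation \eqref{NCEf} is equivalent to \eqref{NCE} for $\pi a$, with $c(s,r)=\sqrt{\pi(r)}$ and the admissible function $h(t,x/\pi(t))$. The noise kernel is $\sigma_0\pi(r)$ if $H=1/2$, and is given by \eqref{smooth} if $H>1/2$. It is comparable to $K_H$. Since $\int K_H(s,r)^2dr=s^{2H}$ and $K_H(s,r)\ge\mathrm{const}\,(s-r)^{H-1/2}$, (H1) holds.

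Fix $r$ and use the clock $s'=\int_r^s\pi\,dv$. It maps weights to weights, and $M_r(s,v)=s'\wedge v'$. In this clock $c(\cdot,r)$ is constant, and so is $\sigma(\cdot,r)$ when $H=1/2$. When $H>1/2$, the derivative of $\sigma(\cdot,r)$ in $s'$ is a positive multiple of
\[
\Big(\frac s{s-r}\Big)^{H-\frac12}(s-r)^{2H-2},
\]
which decreases in $s$. So both kernels are nondecreasing and concave in $s'$. By the first part of the proof of Theorem \ref{thm-conc}, they have no overshoot, and Theorem \ref{thm-unique} applies.

(ii) We choose $\pi$ so that the integrand in \eqref{rough} vanishes on an interval. Let $d=\frac12-H$ and $0<\delta<T/4$. Take a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put $\chi(r)=\chi_0((T-r)/\delta)(T-r)^{-d}$ and
\[
J(s)=\int_s^T(r-s)^{d-1}\chi(r)dr=\int_0^1(1-y)^{d-1}y^{-d}\chi_0\Big(\frac{(T-s)y}\delta\Big)dy .
\]
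The last expression is smooth on $[0,T]$. It satisfies $C^{-1}\delta^{1-d}\le J\le J(T)$, with $C$ and $J(T)$ independent of $\delta$. Define
\[
\pi(s)=(s/T)^dJ(s)/J(T)\quad(s\ge\delta),\qquad\pi(s)=\pi(\delta)\quad(s\le\delta).
\]
Then $\pi$ is Lipschitz, $0<\pi\le1$ and $\pi(T)=1$. So $f=-\pi'/\pi$ is bounded. Let $I_\delta=(\delta,T-\delta)$ and $P=\int_{I_\delta}\pi\,dr$. Since $P\ge\mathrm{const}\,\delta^{1-d}$, we may fix $\delta$ so that $P\ge16\delta$.

For $r>\delta$ the integrand in \eqref{rough} is a constant multiple of $r^d\chi(r)$, so it vanishes on $I_\delta$. It does not vanish a.e.\ on $(0,\delta)$. Otherwise $s^{-d}\pi(s)-T^{-d}J(s)/J(T)$, which is supported in $[0,\delta]$, would have zero fractional derivative and would vanish; but it is unbounded near $0$. Thus \eqref{pi} gives
\[
a(T)=\xi_0+\xi_1+\int_0^T\pi u\,dr .
\]
Here $\xi_0$ is a nondegenerate Gaussian variable determined by $W|_{[0,\delta]}$. The variable $\xi_1$ is centered Gaussian, independent of $\mathcal F_{T-\delta}$, and does not depend on $x_0$. Equation \eqref{NCEf} becomes $u=\mathsf Tu$, where
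\[
(\mathsf Tu)(r)=A\,\E_r\tanh\Big(\xi_0+\xi_1+\int_0^T\pi u\,dv\Big).
\]
The map $\mathsf T$ preserves order, takes values in $[-A,A]$, and is continuous under bounded convergence.

Choose $A$ so large that $\E\tanh(\xi_1-1+3AP/8)\ge\frac12$. For $z\in(-1,1)$, let $E_+=\{z<\xi_0\le1\}$ and $E_-=\{-1\le\xi_0\le z\}$. Put $\underline u=A/2$ on $E_+\times I_\delta$ and $\underline u=-A$ elsewhere. Put $\overline u=-A/2$ on $E_-\times I_\delta$ and $\overline u=A$ elsewhere. On $E_+$,
\[
\int_0^T\pi\underline u\,dr\ge AP/2-2\delta A\ge3AP/8 .
\]
Hence $\mathsf T\underline u\ge\underline u$, and in the same way $\mathsf T\overline u\le\overline u$. Since $\underline u\le\overline u$, the iterates $\mathsf T^n\underline u$ increase to a solution between them. On $I_\delta$ this solution is at least $A/2$ on $E_+$ and at most $-A/2$ on $E_-$. Different values of $z$ therefore give different solutions.
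\end{proof}

\section{Concluding remark}

In the scalar games studied here, the ability of a common noise to restore uniqueness is decided by the sign of a Fredholm resolvent. A noise can be too rough for this purpose as well as too smooth. Several questions remain. Our order argument is one-dimensional, and it covers a mean field term in the dynamics only in the differential case. The counterexamples use specially chosen coefficients, so we do not know whether an overshooting noise gives uniqueness for generic data. Finally, Theorem \ref{thm-N} concerns open-loop equilibria only.

\begin{thebibliography}{99}
\bibitem{AJNV} E. Abi Jaber, E. Neuman and M. Vo\ss, Equilibrium in functional stochastic games with mean-field interaction, arXiv:2306.05433.
\bibitem{Be} J. Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.
\bibitem{CG} R. Catellier and M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, \emph{Stochastic Process. Appl.} 126 (2016).
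\bibitem{CD} A. Cecchin and J. Dianetti, Convergence for linear quadratic potential mean field games, arXiv:2602.14842.
\bibitem{D1} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, \emph{Stochastic Process. Appl.} 99 (2002).
\bibitem{D2} F. Delarue, Restoring uniqueness to mean-field games by randomizing the equilibria, \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 7 (2019).
\bibitem{DFT} F. Delarue and R. Foguen Tchuendom, Selection of equilibria in a linear quadratic mean-field game, \emph{Stochastic Process. Appl.} 130 (2020).
\bibitem{DFFN} J. Dianetti, G. Ferrari, M. Fischer and M. Nendel, Submodular mean field games: existence and approximation of solutions, \emph{Ann. Appl. Probab.} 31 (2021).
\bibitem{FT} R. Foguen Tchuendom, Uniqueness for linear-quadratic mean field games with common noise, \emph{Dyn. Games Appl.} 8 (2018).
\bibitem{FMP} N. Fontana, M. Martini and H. Pham, Linear-quadratic mean field games with Volterra dynamics, arXiv:2610.37622.
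\bibitem{FP} D. Frankel and A. Pauzner, Resolving indeterminacy in dynamic settings: the role of shocks, \emph{Quart. J. Econ.} 115 (2000).
\bibitem{FGHT} P. K. Friz, I. Gasteratos, U. Horst and S. Theodorakopoulos, Mean-field games with rough common noise: the linear-quadratic case, arXiv:2602.19210.
\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, American Mathematical Society, 1970.
\bibitem{GH} A. Grigor'yan and W. Hansen, Lower estimates for a perturbed Green function, \emph{J. Anal. Math.} 104 (2008).
\bibitem{HLW} J. Huang, X. Li and T. Wang, Mean field linear-quadratic-Gaussian (LQG) games for stochastic integral systems, arXiv preprint, 2013; \emph{IEEE Trans. Automat. Control} 61 (2016).
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).
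\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).
\bibitem{Nu} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{To} D. M. Topkis, \emph{Supermodularity and Complementarity}, Princeton University Press, 1998.
\end{thebibliography}

\end{document}
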